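# Optimal Round–Accuracy Trade-offs for Conformal Prediction under Federated Joint Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated conformal prediction calibrates one threshold from $n$ scores held by $K$ clients with different distributions. Shi et al. [2026] use a sketch of size $m$ and a second exchange to obtain coverage error $O(\sqrt{\log(1/\delta)/n}+m^{-1/2})$, assuming that all score densities are bounded below. We remove the density assumption and determine the optimal error for every number of rounds $R$. For clients of equal size, up to constants depending only on $R$ and the coverage level, the minimax error at confidence $1-\delta$ is the statistical term plus $\rho_R$, where
$$\rho_0=1,\qquad \rho_{j+1}=\frac1m\min\Big\{\rho_j,\sqrt{\rho_j\log(1/\delta)/K}\Big\}.$$
For two rounds and fixed $\delta$, this replaces $m^{-1/2}$ by $\min\{m^{-2}K^{-1/2},m^{-3/2}K^{-3/4}\}$. The lower bound allows arbitrary bit messages, shared randomness and unlimited broadcasts. With $K$ scores per client and messages of constant size, the centralized rate takes $(1+o(1))\log_2\log K$ rounds. We also find the optimal rate when clients may share their bandwidth.

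## 1 INTRODUCTION

Models trained across hospitals or devices often have to be calibrated without collecting the data in one place. Conformal prediction (CP) [Vovk et al., 2005] reduces calibration to finding a quantile of the nonconformity scores. Under joint shift, features and labels may both vary across clients, so the local score distributions can be unrelated. The server must locate a quantile of their mixture from short messages.

Shi et al. [2026] propose FCPJS for this problem. Clients upload sketches, the server broadcasts their aggregate, and the clients return summaries weighted by estimated density ratios. Theorem 1 of that paper bounds the coverage error by $C_1\sqrt{\log(1/\delta)/n}+C_2\sqrt{\varepsilon_m}$, where the sketch error $\varepsilon_m$ is typically of order $1/m$. Its statement assumes densities bounded below, and its proof also assumes that they are Lipschitz.

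Known tools already improve the sketch term. Merging sketches without reweighting costs $1/m$ [Lu et al., 2023], and randomized sketches cost $1/(m\sqrt K)$ [Huang et al., 2011]. Narrowing a bracket around the quantile gains a factor of order $m$ in each further round [Munro and Paterson, 1980]. The benchmark to beat is therefore $m^{-R}K^{-1/2}$. We ask: *what is the smallest coverage error attainable with $R$ rounds of size-$m$ messages?*

We show that the benchmark is optimal when $K\le m^2$, and that for $R\ge2$ it can be improved by a power of $K/m^2$ otherwise. Our protocol, **Federated Conformal Prediction by Bracketing (FCPB)**, combines classical components. The new results are its rate and the proof that no protocol does better.

**Contributions.**

- We prove a coverage bound with explicit constants for arbitrary continuous score distributions and client sizes (Theorem 1).
- For equal sizes, we prove a lower bound that matches it in $n$, $K$, $m$ and $\delta$ simultaneously, for every fixed $R$ (Theorem 2). It also gives a doubly logarithmic round complexity, including the leading constant (Corollary 1).
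- We give matching bounds when only the total upload in each round is limited (Theorem 3).

## 2 RELATED WORK

**CP in federated learning.** Lu et al. [2023] prove marginal coverage for a mixture of clients, with a loss linear in the rank error of a sketch. They use the sampler of Huang et al. [2011] as an example. Humbert et al. [2023] study one-shot calibration, and Plassier et al. [2023, 2024] correct label and covariate shift by weighting. Recent work treats group-conditional coverage from compact summaries [Wen et al., 2026], personalized validity [Vejling et al., 2026], and one-shot histograms under a bit budget [Dubey and Huo, 2026]. To our knowledge, none of these determines the optimal error as a function of the number of rounds.

**Quantile summaries and selection.** Bracketing a target rank goes back to Floyd and Rivest [1975] and Munro and Paterson [1980]. Huang et al. [2011] exploit the cancellation of unbiased rank errors across nodes. Subsampling a sorted list at a random offset appears in Agarwal et al. [2013]. FCPB uses all three ideas.

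**Communication lower bounds.** Woodruff and Zhang [2012] and Huang and Yi [2014] bound the cost of approximating all quantiles. Their bounds do not apply to a single quantile, for which interaction helps. Nested instances that force pointer chasing [Nisan and Wigderson, 1993] are used for streaming selection [Guha and McGregor, 2009, Chakrabarti et al., 2008] and two-party linear programming [Assadi et al., 2019]. The streaming papers also find a doubly logarithmic number of passes, caused there by a random input order. We borrow the nesting. In our instances each pointer is a sum over a team of clients, and the team size changes with the depth.

## 3 PROBLEM SETUP

**Notations.** Client $k\in[K]$ holds $n_k$ scores with continuous CDF $F^k$, and all $n=\sum_kn_k$ scores are independent. Put
$$F=\sum_k\frac{n_k}{n}F^k,\qquad \pi=\max_k\frac{n_k}n,\qquad \bar\alpha=\min\{\alpha,1-\alpha\},\qquad L=\log\frac1\delta .$$
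Let $N_k(v)$ count the scores of client $k$ that are at most $v$, and let $N(v)=\sum_kN_k(v)$. The pooled order statistics are $V_{(1)}<\dots<V_{(n)}$, with $V_{(0)}=-\infty$ and $V_{(j)}=+\infty$ for $j>n$.

**Conformal prediction.** A threshold $\widehat q$ defines the set $\widehat{\mathcal C}(x)=\{y:V(x,y)\le\widehat q\}$. As in Shi et al. [2026], the test score has CDF $F$. Given the calibration data and the protocol's randomness, the coverage is $F(\widehat q)$. We call $|F(\widehat q)-(1-\alpha)|$ the *coverage error*.

**Federated protocols.** In each of $R$ rounds, all clients simultaneously send a message of at most $m$ *items*. An item is one of the following:

- a count $N_k(v)$;
- the client's $j$-th smallest score;
- one bit, computed arbitrarily from the client's data and the history.

The history consists of shared randomness, all earlier rounds, and the earlier items of the current message. It determines whether another item is sent, its type, and its argument $v$ or $j$. The server computes $\widehat q$ from the transcript and the shared randomness.

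Let $\mathcal E_R(m,\delta)$ be the infimum of those $\varepsilon$ for which some protocol has coverage error at most $\varepsilon$ with probability at least $1-\delta$, for all $F^1,\dots,F^K$.

For real $m,\theta>0$, define
$$\rho_0(m,\theta)=1,\qquad \rho_{j+1}(m,\theta)=\frac1m\min\big\{\rho_j(m,\theta),\sqrt{\theta\rho_j(m,\theta)}\big\}.$$
For $m\ge1$, this has the closed form (Appendix A)
$$\rho_R(m,\theta)=\min_{0\le j\le R}\ \theta^{\,1-2^{-j}}\,m^{-(R-j)-2+2^{1-j}}.\tag{1}$$

## 4 MULTI-ROUND FEDERATED CP UNDER JOINT SHIFT

We reduce coverage to rank accuracy, describe FCPB, and then state the matching bounds.

### 4.1 MOTIVATION

The identity $\mathbb E N(v)=nF(v)$ holds under any shift, so density ratios are not needed for this target. The following standard consequence is the analogue of the training-conditional bound of Vovk [2012]. Write
$$r=\lceil(1-\alpha)n\rceil,\qquad \gamma=\sqrt{\log(4/\delta)/(2n)}.$$

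**Proposition 1** (Rank Accuracy Controls Coverage)**.** *Fix an integer $s\ge0$. With probability at least $1-\delta/2$, every $q\in[V_{(r)},V_{(r+s)}]$ satisfies*
$$-\gamma\le F(q)-(1-\alpha)\le\gamma+s/n .$$

**Remark 1.** Suppose the clients have equal sizes and the quantile is known to lie in a bracket of mass $w$. In the worst case, this mass belongs to as few clients as possible. For $w\ge1/K$, these are $Kw$ clients. Their independent sketch errors, each of size $1/(Km)$, add up to about $\sqrt{w/K}/m$. For $w<1/K$, one client can hold the entire bracket, and the error is about $w/m$. These two cases are the two branches of the recursion.

### 4.2 METHOD

Each client sketches only the scores in the current bracket. The server broadcasts two numbers per round.

**Algorithm 1** FCPB

**Input:** $m\ge3$, $R$, $\alpha$, $\delta$. Set $\Lambda=\log(8R/\delta)$, $a=-\infty$ and $b=+\infty$. Repeat $R$ times:

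1. Client $k$ sends $N_k(a)$ and $N_k(b)$. Let $d_k=N_k(b)-N_k(a)$ and $g_k=\max\{1,\lceil d_k/(m-2)\rceil\}$.
2. Draw independent offsets $u_k$, uniform on $[g_k]$, from fresh shared randomness. Client $k$ sorts its $d_k$ scores in $(a,b]$ and sends those in positions $u_k,u_k+g_k,u_k+2g_k,\dots$
3. For $v\in[a,b]$, the server forms
$$\widetilde N(v)=\sum_k\big(N_k(a)+g_k\,\#\{\text{scores sent by }k\text{ in this round that are}\le v\}\big).$$
Let $\widetilde Q(y)=\min\{v\in[a,b]:\widetilde N(v)\ge y\}$, or $b$ if this set is empty.
4. The server computes
$$\Delta=\Big\lfloor\min\Big\{\sum_k(g_k-1),\ \Big(2\Lambda\sum_k(g_k-1)^2\Big)^{1/2}\Big\}\Big\rfloor$$
and broadcasts the new endpoints $(a,b)\leftarrow(\widetilde Q(r-\Delta),\widetilde Q(r+\Delta))$.

**Output:** $\widehat q=b$.

Each message has two counts and at most $m-2$ scores. The algorithm only compares scores, so atoms can be handled by independent random tie-breaking.

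### 4.3 THEORETICAL ANALYSIS

**Theorem 1** (Coverage of FCPB)**.** *For any continuous $F^1,\dots,F^K$, any client sizes, $m\ge3$ and $R\ge1$, with probability at least $1-\delta$,*
$$-\gamma\ \le\ F(\widehat q)-(1-\alpha)\ \le\ \gamma+\frac12\,\rho_R\Big(\frac{m-2}{6},\ \pi\log\frac{8R}{\delta}\Big).$$

**Remark 2.** The communication term appears only on the side of overcoverage. The client distributions may have disjoint supports.

**Theorem 2** (Matching Lower Bound)**.** *There is an absolute constant $C$ such that, for $K\ge2$ clients of equal size, all $m,R\ge1$ and all $\delta\le1/8$,*
$$\mathcal E_R(m,\delta)\ \ge\ \bar\alpha\,\max\Big\{\tfrac18\min\{1,\sqrt{L/n}\},\ \ \rho_R\big(CR^{10}m,\ L/K\big)\Big\}.$$
*Consequently, for $m\ge3$ and up to constants depending only on $\alpha$ and $R$,*
$$\mathcal E_R(m,\delta)\ \asymp\ \min\{1,\sqrt{L/n}\}+\rho_R(m,L/K).\tag{2}$$

**Remark 3.** The hard instances are supported on $[0,1]$, with client densities at least $1/2$ and mixture density at most $3/2$. They therefore satisfy the hypotheses in the statement of Theorem 1 of Shi et al. [2026]. Since an item can be an arbitrary bit, the lower bound covers every sketch encoded in $m$ bits.

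**Corollary 1** (Rounds Needed for the Centralized Rate)**.** *Fix $\alpha$, $\delta\le1/8$ and $m\ge14$, and give each of the $K$ clients $K$ scores. As $K\to\infty$, the least $R$ with $\mathcal E_R(m,\delta)\le2\gamma$ is $(1+o(1))\log_2\log K$.*

Under a *shared budget*, messages may have any length, but a run counts as a failure if some round uses more than $Km$ items in total.

**Theorem 3** (Shared Budget)**.** *Under a shared budget with $m\ge4$, a variant of FCPB satisfies Theorem 1 with $\rho_R(\cdot,\cdot)$ replaced by*
$$\Big(\frac{6\min\{1,\sqrt{\Lambda/K}\}}{m-3}\Big)^R .$$
*The lower bound in Theorem 2 holds in this model with $\rho_R(\cdot,\cdot)$ replaced by*
$$\Big(\frac{\min\{1,\sqrt{L/K}\}}{CR^{10}m}\Big)^R .$$

**Remark 4.** At fixed $\delta$, a shared budget gains a factor $\sqrt K$ in every round. With a cap on each client, (1) shows that the total gain over $m^{-R}$ is at most $K$.

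## 5 COMPARISON OF RATES

We report no experiments. Table 1 compares the guarantees for fixed $\alpha$ and $\delta$, with $n_0$ scores per client.

| Method | Uploads | Communication term | Size $m$ giving error $O(n^{-1/2})$ |
|---|---|---|---|
| Shi et al. [2026] | at least 2 | $m^{-1/2}$ | $Kn_0$ |
| Merged deterministic sketches | 1 | $m^{-1}$ | $(Kn_0)^{1/2}$ |
| Sampler of Huang et al. [2011] | 1 | $m^{-1}K^{-1/2}$ | $n_0^{1/2}$ |
| That sampler, then deterministic narrowing | 2 | $m^{-2}K^{-1/2}$ | $n_0^{1/4}$ |
| **FCPB (optimal)** | 2 | $\min\{m^{-2}K^{-1/2},\,m^{-3/2}K^{-3/4}\}$ | $\min\{n_0^{1/4},\,n_0^{1/3}K^{-1/6}\}$ |

Table 1: **Orders of magnitude.** A size below one means that a constant suffices.

When $K\ge n_0^2$, two messages of constant size per client attain the centralized rate. Every other row of the table needs a size polynomial in $n_0$.

## 6 LIMITATIONS AND FUTURE WORK

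The lower bounds concern threshold rules and clients of equal size. We do not determine the optimal rate for every profile of unequal sizes, or the sharp dependence on $\alpha$ and $R$. If a message consists of $m$ unrestricted words of $B$ bits, Theorem 2 applies with $mB$ in place of $m$, which leaves a gap in the word length. The hard densities are not Lipschitz, and known smoothness could permit faster rates. Finally, FCPB releases a few order statistics and has no differential privacy guarantee.

## 7 SUMMARY

Calibration for a federated mixture needs no overlap between clients. With $K$ equal clients and fixed confidence, one round reduces a bracket of mass $w$ to order $\min\{w,\sqrt{w/K}\}/m$. Iterating this step is minimax optimal for every fixed number of rounds.

## A ADDITIONAL BACKGROUND DETAILS

**Standard inequalities.** We use Hoeffding's inequality and the following facts [Tsybakov, 2009, Cover and Thomas, 2006].

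- $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$.
- The KL divergence to a product measure is at least the sum of the marginal divergences.
- For any event $E$, $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (Bretagnolle–Huber).

For $H\sim\mathrm{Bin}(\nu,1/2)$, we also use
$$\max_j\mathbb P(H=j)\le(\nu+1)^{-1/2},\qquad \mathbb P(H=j)\ge(2\nu)^{-1/2}e^{-4(j-\nu/2)^2/\nu}\quad(0<j<\nu).\tag{3}$$
The second bound follows from $\mathrm{KL}\le\chi^2$ and the Stirling estimate $\binom\nu j2^{-\nu}\ge(8j(1-j/\nu))^{-1/2}e^{-\nu\,\mathrm{KL}(j/\nu\,\|\,1/2)}$.

**The recursion.** The map $\psi(w)=\min\{w,\sqrt{\theta w}\}/m$ is increasing, and $\psi(cw)\ge c\psi(w)$ for $0<c\le1$. Hence $R$ iterations started at $w\le1$ give at least $w\rho_R(m,\theta)$. Induction also gives, for $c\ge1$ and $R\ge1$,
$$c^{-R}\rho_R(m,\theta)\le\rho_R(cm,\theta)\le c^{-1}\rho_R(m,\theta),\qquad \rho_R(m,c^2\theta)\le\rho_R(m/c,\theta).\tag{4}$$

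Any choice of branches gives an upper bound on $\rho_R$. For $m\ge1$ the sequence is nonincreasing, so the square-root branch is active on an initial run of $j$ steps. This proves (1). For $m\ge1$, replacing $\theta$ by $\min\{1,\theta\}$ does not change $\rho_R$.

## B TECHNICAL PROOFS

### B.1 PROOF OF PROPOSITION 1

The count $N(v)$ is a sum of $n$ independent indicators and has mean $nF(v)$.

If $p=1-\alpha-\gamma>0$, choose $v$ with $F(v)=p$. The event $F(V_{(r)})<p$ implies $N(v)\ge r\ge n(p+\gamma)$.

If $p'=1-\alpha+\gamma+s/n<1$, choose $v'$ with $F(v')=p'$. The event $F(V_{(r+s)})>p'$ implies $N(v')\le r+s-1<n(p'-\gamma)$.

By Hoeffding's inequality, each event has probability at most $e^{-2n\gamma^2}=\delta/4$. The cases $p\le0$ and $p'\ge1$ are trivial. □

### B.2 PROOF OF THEOREM 1

We first state the guarantee for one round. All lemmas are proved in Section B.6.

**Lemma 1** (One bracketing step)**.** *Fix the scores. Suppose a round starts from $a=V_{(i)}$ and $b=V_{(j)}$, where $0\le i\le r\le j\le n+1$, and uses any fixed integers $g_k\ge1$. With probability at least $1-4e^{-\Lambda}$, the new endpoints are $V_{(i')}$ and $V_{(j')}$ with*
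$$r-2\Delta\le i'\le r\le j'\le r+2\Delta .$$

**Step 1.** By a union bound, the conclusion of Lemma 1 holds in all rounds with probability at least $1-4Re^{-\Lambda}=1-\delta/2$. Work on this event.

**Step 2.** Consider a round whose bracket contains $D=\sum_kd_k$ scores. We have $g_k-1\le d_k/(m-2)$ and $\sum_kd_k^2\le\pi nD$. Since $4\sqrt2<6$,
$$\frac{4\Delta}{n}\le\frac{6}{m-2}\min\Big\{\frac Dn,\sqrt{\pi\Lambda\frac Dn}\Big\}.$$
The next bracket contains at most $4\Delta$ scores. By induction, round $\ell$ has $4\Delta\le n\rho_\ell((m-2)/6,\pi\Lambda)$.

**Step 3.** It follows that $V_{(r)}\le\widehat q\le V_{(r+s)}$ for the deterministic integer $s=\lfloor\frac n2\rho_R((m-2)/6,\pi\Lambda)\rfloor$. Proposition 1 and a union bound finish the proof. □

### B.3 PROOF OF THEOREM 2

We construct a random instance with $R+1$ nested levels. The variables of each level determine which part of the next level matters. We then show that, with probability greater than $\delta$, each round resolves at most one level.

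**Step 1 (parameters).** Write $\lfloor x\rfloor_2$ for the largest number $2^i$, $i\in\mathbb Z$, that is at most $x$. Set
$$\kappa=\lfloor K/2\rfloor_2,\quad W=\lfloor\bar\alpha/2\rfloor_2,\quad \eta=\Big\lfloor\frac1{256(R+1)}\Big\rfloor_2,\quad \lambda=\big\lfloor\max\{1,\min\{\kappa,L/R\}\}\big\rfloor_2 .$$
Then $K<4\kappa$ and $W\le1/4$. Let $M$ be the power of two in $[6Rm/\eta^3,12Rm/\eta^3)$.

Put $w_0=s_0=W$, $\kappa_0=\kappa$ and $w_1=\eta^2W$. For $1\le\ell\le R$, define
$$\kappa_\ell=\max\{\lambda,4\kappa w_\ell\},\qquad s_\ell=\frac{w_\ell}M,\qquad h_\ell=\frac{\eta^2s_\ell}{\kappa_\ell},$$
$$A_\ell=\big\lfloor\max\{1,\sqrt{\lambda\kappa_\ell}/8\}\big\rfloor_2,\qquad w_{\ell+1}=A_\ell h_\ell .$$
All these numbers are powers of two. By induction, $\lambda\le\kappa_\ell\le\kappa$ and $w_{\ell+1}\le\eta^2s_\ell$.

Let $\tau=\eta\min_\ell h_\ell$, and let $\mathcal U_h$ denote the uniform law on $[-h,h)\cap\tau\mathbb Z$.

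**Step 2 (the instance).** Let $t_0=1-\alpha$ and $J=[t_0-W/2,t_0+W/2)$. At each level $\ell\in\{0,\dots,R\}$, partition $J$ into half-open *blocks* of length $w_\ell$ and *cells* of length $s_\ell$. These partitions are nested.

Choose disjoint groups $G_0,G_1$ of $\kappa$ clients each. At level $\ell$, split $G_{\ell\bmod2}$ into *teams* of size $\kappa_\ell$, and assign the blocks to the teams cyclically. The members of a team *own* its blocks and their cells.

Client $k$ has a base CDF $F_0^k$, whose density is the sum of three parts:

- $1/2$ on $[0,1]$;
- $K/(2(R+1)\kappa_\ell)$ on each level-$\ell$ block it owns, for every $\ell$;
- the constant on $[0,1]\setminus J$ that makes the total mass one.

For each cell $I$ of level $\ell\ge1$ and each owner $k$, draw a *variable* $Z_{k,I}\sim\mathcal U_{h_\ell}$. At level $0$, draw $S_J\sim\mathcal U_{w_1}$ and set $Z_{k,J}=S_J/\kappa$ for all $k\in G_0$. All draws are independent. Write $S_I=\sum_kZ_{k,I}$.

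For a level-$\ell$ cell $I$, let $\phi_I$ be the continuous trapezoid that vanishes outside $I$, is linear on the two end pieces of length $\eta s_\ell$, and equals $1$ between them. Set
$$F^k=F_0^k+K\sum_{I\text{ owned by }k}Z_{k,I}\,\phi_I .$$

Finally, let $I_\ell$ be the level-$\ell$ cell containing $t_\ell$, and put $t_{\ell+1}=t_\ell-S_{I_\ell}$. Thus $t_\ell\in t_0+\tau\mathbb Z$ depends only on the levels below $\ell$. The *margins* of a level-$\ell$ cell are its two half-open end pieces of length $2\eta s_\ell$.

**Lemma 2** (Geometry)**.** *Each $F^k$ is a CDF on $[0,1]$ with density at least $1/2$, and $F$ has density in $[1/2,3/2]$. Every $t_\ell$ is within $\eta W$ of $t_0$. If $t_\ell$ avoids the margins of $I_\ell$ for all $1\le\ell\le R$, then $F(t_{R+1})=1-\alpha$.*

**Step 3 (what a transcript reveals).** Generate the scores as $(F^k)^{-1}(U_{k,i})$, with independent uniform $U_{k,i}$. Fix these uniforms and the protocol's randomness. The protocol is now a deterministic function of the variables. A *probe* reveals one variable of the sender, at a position determined by the history.

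**Lemma 3** (Items as probes)**.** *Each count or order statistic is determined by an adaptive sequence of probes containing at most one probe per level.*

Replace every such item by its probes, which only adds information. Let $\mathcal G_\ell$ be generated by the first $\ell$ rounds and all variables of levels below $\ell$.

For $\ell\ge1$, fix an atom of $\mathcal G_\ell$. Let $\mathcal A_k$ be the set of assignments to client $k$'s variables that agree with the revealed levels and reproduce its messages on the recorded history. The atom equals $\prod_k\mathcal A_k$. Therefore
$$\text{given }\mathcal G_\ell,\text{ the clients are independent, and client }k\text{ is uniform on }\mathcal A_k.\tag{5}$$

Call a level-$\ell$ cell $I$ *exposed* if, for more than half of its owners, the law of $Z_{k,I}$ given $\mathcal G_\ell$ is at TV distance greater than $\eta$ from $\mathcal U_{h_\ell}$. Call a level-$\ell$ team *overexposed* if more than $\eta M$ of its level-$\ell$ cells are exposed. Let $T_\ell$ be the team that owns $I_\ell$.

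**Lemma 4** (Few cells are exposed)**.** *Let $1\le\ell\le R$. The probability that $T_\ell$ is overexposed and sends at most $Rm\kappa_\ell$ items in the first $\ell$ rounds is at most $e^{-3R\lambda}$.*

Under the per-client cap, the condition on the number of items always holds.

Call a set of lattice points *$w$-sparse* if it contains at most a fraction $10\eta$ of any $w/\tau$ consecutive lattice points. Translations and reflections preserve this property. Set
$$p=\begin{cases}1-55\eta,&\lambda\le64,\\ e^{-\lambda/10},&\lambda>64.\end{cases}$$
In both cases $p\le1-55\eta$.

**Lemma 5** (Sums avoid sparse sets)**.** *Let $h$ be a multiple of $\tau$, and let $X_1,\dots,X_k$ be independent with values in $[-h,h)\cap\tau\mathbb Z$, where $k\ge\lambda$. Suppose at least half of them have laws within TV distance $\eta$ of $\mathcal U_h$. If $A\le\max\{1,\sqrt{\lambda k}/8\}$ is a positive integer and $B\subset\tau\mathbb Z$ is $Ah$-sparse, then $\mathbb P(\sum_iX_i\notin B)\ge p$.*

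**Step 4 (one level per round).** For $1\le\ell\le R$, let $B_\ell$ consist of the points of $t_0+\tau\mathbb Z$ that lie either in a level-$\ell$ margin, or in an exposed level-$\ell$ cell whose team is not overexposed. This set occupies a fraction at most $4\eta+\eta$ of each block. An interval of length $w_\ell$ meets at most two blocks, so $B_\ell$ is always $w_\ell$-sparse.

Let $B_{R+1}$ consist of the lattice points within $2\eta w_{R+1}$ of $\widehat q$. It is $w_{R+1}$-sparse, because $\tau\le\eta w_{R+1}$.

Let $E_0$ be the sure event, and define
$$E_\ell=E_{\ell-1}\cap\{t_\ell\notin B_\ell\}\cap\{T_\ell\text{ is not overexposed}\}\quad(1\le\ell\le R),$$
$$E_{R+1}=E_R\cap\{t_{R+1}\notin B_{R+1}\}.$$
For $\ell\le R$, we have $E_\ell\in\mathcal G_\ell$. We claim that
$$\mathbb P(t_{\ell+1}\notin B_{\ell+1}\mid\mathcal G_\ell)\ge p\quad\text{on }E_\ell,\qquad0\le\ell\le R.\tag{6}$$

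First we show that $S_{I_\ell}$ and $B_{\ell+1}$ are independent given $\mathcal G_\ell$. For $\ell=R$, this holds because $\widehat q$ is $\mathcal G_R$-measurable. For $\ell<R$, the set $B_{\ell+1}$ depends only on the sets $\mathcal A_k$ at stage $\ell+1$ for $k\in G_{(\ell+1)\bmod2}$. Such a client has no variable of level $\ell$. Its new set is therefore determined by $\mathcal G_\ell$ and its own message in round $\ell+1$.

Hence, given $\mathcal G_\ell$, the set $B_{\ell+1}$ is a function of one group's variables, while $S_{I_\ell}$ is a function of the other group's. The groups are conditionally independent by (5), or by construction when $\ell=0$.

For $\ell=0$, the point $t_1$ is uniform on $2w_1/\tau$ consecutive lattice points. It avoids $B_1$ with probability at least $1-10\eta\ge p$. For $\ell\ge1$, the cell $I_\ell$ is not exposed on $E_\ell$. By (5), Lemma 5 applies to its $\kappa_\ell$ variables, with $h=h_\ell$, $A=A_\ell$ and $B=t_\ell-B_{\ell+1}$. This proves (6).

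Combining (6) with Lemma 4 gives $\mathbb P(E_\ell)\ge p\,\mathbb P(E_{\ell-1})-e^{-3R\lambda}$ for $\ell\le R$, and $\mathbb P(E_{R+1})\ge p\,\mathbb P(E_R)$. Thus
$$\mathbb P(E_{R+1})\ge p^{R+1}-Re^{-3R\lambda}>2\delta.\tag{7}$$
To check the last inequality, suppose first that $\lambda\le64$. Then the middle expression is at least $1-55/256-e^{-3}>1/4$. If $\lambda>64$, then $R\lambda\le L$, and it is at least $e^{-R\lambda/5}-Re^{-3R\lambda}>2e^{-R\lambda}\ge2\delta$.

On $E_{R+1}$, Lemma 2 gives $F(t_{R+1})=1-\alpha$, while $|\widehat q-t_{R+1}|>2\eta w_{R+1}$. The $3\eta w_{R+1}$-neighborhood of $t_{R+1}$ lies in $J$, where $F$ has density at least $1/2$. The coverage error therefore exceeds $\eta w_{R+1}$.

Average (7) over the randomness fixed in Step 3. For some fixed assignment of the variables, this error occurs with probability greater than $\delta$. Hence $\mathcal E_R(m,\delta)\ge\eta w_{R+1}$.

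**Step 5 (size of the error).** Let $\theta=\min\{1,L/K\}$ and $m'=16\sqrt{8R}\,M/\eta^2$. We have $A_\ell\ge\sqrt{\lambda\kappa_\ell}/16$ and $\lambda/(4\kappa)\ge\theta/(8R)$. Therefore, for $1\le\ell\le R$,
$$w_{\ell+1}\ge\frac{\eta^2w_\ell}{16M}\sqrt{\frac\lambda{\kappa_\ell}}=\frac{\eta^2}{16M}\min\Big\{w_\ell,\sqrt{\frac{\lambda w_\ell}{4\kappa}}\Big\}\ge\frac{\min\{w_\ell,\sqrt{\theta w_\ell}\}}{m'}.\tag{8}$$
Appendix A and $W>\bar\alpha/4$ now give
$$\eta w_{R+1}\ge\eta^3W\rho_R(m',\theta)\ge\bar\alpha\,\rho_R(4m'/\eta^3,\theta).$$
Since $4m'/\eta^3\le CR^{10}m$, the communication term follows.

**Step 6 (the statistical term).** Let $\zeta=\frac{\bar\alpha}8\min\{1,\sqrt{L/n}\}$. Give all clients the same CDF $F_+$, or all the same CDF $F_-$. Here $F_\pm$ is linear on $[0,t_0]$ and on $[t_0,1]$, with $F_\pm(t_0)=t_0\pm\zeta$.

The error is at least $\zeta$ under $F_+$ when $\widehat q\ge t_0$, and under $F_-$ when $\widehat q<t_0$. The KL divergence between the two pooled samples is at most
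$$\frac{4n\zeta^2}{(t_0-\zeta)(\alpha+\zeta)}\le\frac{16n\zeta^2}{\bar\alpha}\le\frac L8 .$$
By Bretagnolle–Huber, one of the two error events has probability at least $\delta^{1/8}/4>\delta$. This completes the lower bound.

Finally, (2) follows from this bound, Theorem 1 and (4). Here we use $(m-2)/6\ge m/18$ and $\Lambda\le(1+\log 8R)L$, and that the error never exceeds one. □

### B.4 PROOF OF COROLLARY 1

Here $n=K^2$, so $\gamma$ is a constant multiple of $1/K$, and $\gamma\ge1/K$. The rescaled sequence $x_j=\rho_j(\mu,\theta)/\theta$ satisfies $x_{j+1}=\min\{x_j,\sqrt{x_j}\}/\mu$.

For the upper bound, take $\mu=(m-2)/6\ge2$ and $\theta=\Lambda/K$. After $\lceil\log_2\log_2K\rceil$ steps we have $x_j\le2$, and every further step at least halves it. Take $\lceil\sqrt{\log\log K}\rceil$ further steps. Then $\Lambda=O(\log\log\log K)$, so $\rho_R=\Lambda x_R/K\le1/K$ for large $K$. Theorem 1 gives the claim.

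For the lower bound, fix $\epsilon\in(0,1)$ and let $R\le(1-\epsilon)\log_2\log K$. Take $\mu=CR^{10}m$ and $\theta=L/K$. Uniformly in such $R$,
$$x_0^{2^{-R}}/\mu^2\ge\exp\big((1-o(1))(\log K)^\epsilon\big)\to\infty .$$
Induction gives $x_j\ge x_0^{2^{-j}}/\mu^2\ge1$ for all $j\le R$. Thus $K\rho_R\to\infty$, and Theorem 2 rules out error $2\gamma$. □

### B.5 PROOF OF THEOREM 3

**Upper bound.** Let $\bar D=n$ in the first round. In later rounds, let $\bar D$ be the previous value of $4\Delta$. All clients use the common step
$$g=\max\{1,\lceil\bar D/(K(m-3))\rceil\}.$$
With probability at least $1-\delta/2$, the conclusion of Lemma 1 holds in every round, so each bracket contains at most $\bar D$ scores. A round then uses at most $\sum_k(2+\lceil d_k/g\rceil)\le3K+\bar D/g\le Km$ items. Moreover,
$$4\Delta\le4(g-1)\min\{K,\sqrt{2\Lambda K}\}\le\frac{6\min\{1,\sqrt{\Lambda/K}\}}{m-3}\,\bar D .$$
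Iterate this inequality and apply Proposition 1.

**Lower bound.** Repeat Section B.3 with $4m$ in place of $m$, and with $\kappa_\ell=\kappa$ at every level. Steps 1–4 use only that $\kappa_\ell$ is a power of two between $\max\{\lambda,4\kappa w_\ell\}$ and $\kappa$.

Let $O$ be the event that the budget is exceeded. Outside $O$, a team sends at most $RKm\le4Rm\kappa$ items, so Lemma 4 applies. The recursion in Step 4 then loses the additional term $\mathbb P(O\cap(E_{\ell-1}\setminus E_\ell))$. These events are disjoint, so (7) becomes
$$\mathbb P(E_{R+1})+\mathbb P(O)>2\delta .$$
The protocol therefore fails with probability greater than $\delta$ at accuracy $\eta w_{R+1}$.

The first inequality in (8) now gives $w_{\ell+1}\ge w_\ell\sqrt\theta/m'$. Hence $\eta w_{R+1}\ge\bar\alpha(\sqrt\theta/(CR^{10}m))^R$ for a suitable absolute constant $C$. Step 6 is unchanged. □

### B.6 PROOF OF TECHNICAL LEMMAS

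#### B.6.1 Proof of Lemma 1

Fix $v\in[a,b]$, and let $y_k\in\{0,\dots,g_k-1\}$ be the remainder of $N_k(v)-N_k(a)$ modulo $g_k$. Then
$$\widetilde N(v)-N(v)=\sum_k\big(g_k\mathbf 1\{u_k\le y_k\}-y_k\big).$$
The summands are independent, centered integers, bounded in absolute value by $g_k-1$. By this deterministic bound or by Hoeffding's inequality, each of the events $\widetilde N(v)>N(v)+\Delta$ and $\widetilde N(v)<N(v)-\Delta$ has probability at most $e^{-\Lambda}$.

The function $\widetilde N$ is nondecreasing and jumps only at scores. The new endpoints are therefore order statistics with indices in $[i,j]$. Outside four events of the above type, the following statements hold.

1. We have $\widetilde N(V_{(r)})\ge r-\Delta$, so $i'\le r$.
2. If $i<r$, then $\widetilde N(V_{(r-1)})<r+\Delta$, so $j'\ge r$.
3. If $i<r-2\Delta$, then $\widetilde N(V_{(r-2\Delta-1)})<r-\Delta$, so $i'\ge r-2\Delta$.
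4. If $j>r+2\Delta$, then $\widetilde N(V_{(r+2\Delta)})\ge r+\Delta$, so $j'\le r+2\Delta$.

When a premise in statements 2–4 fails, its conclusion already follows from $i',j'\in[i,j]$. □

#### B.6.2 Proof of Lemma 2

The numbers of blocks and of teams are powers of two. At level $\ell$, a client therefore owns total length at most
$$\max\{W\kappa_\ell/\kappa,\ w_\ell\}\le\kappa_\ell/(4\kappa).$$
The second part of its base density has total mass at most $K/(8\kappa)<1/2$, so the third part is nonnegative.

The average base density equals $1$ on $J$ and is constant on $[0,1]\setminus J$. It is therefore $1$ on all of $[0,1]$, and
$$F(v)=v+\sum_IS_I\phi_I(v),\qquad v\in[0,1].$$

At every level, $|Z_{k,I}|\le\eta^2s_\ell/\kappa_\ell$ and $|\phi_I'|\le1/(\eta s_\ell)$. Level $\ell$ thus changes an owner's density by at most $K\eta/\kappa_\ell$, which is less than the base density supplied by that level. It changes the mixture density by at most $\eta$. This proves the density bounds.

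For $j\ge\ell$, we have $|t_j-t_\ell|\le\eta^2\sum_{i\ge\ell}s_i\le\eta s_\ell$. If $t_\ell$ avoids the margins of $I_\ell$, it follows that $\phi_{I_\ell}(t_{R+1})=1$. At level $0$ this is automatic. Under the hypothesis of the lemma,
$$F(t_{R+1})=t_{R+1}+\sum_{\ell=0}^RS_{I_\ell}=t_0 .\qquad\square$$

#### B.6.3 Proof of Lemma 3

With the uniforms fixed, $N_k(v)$ is a known function of $F^k(v)$. This value involves only the cells containing $v$, of which there is at most one per level.

An order statistic equals $(F^k)^{-1}(y)$ for a known $y$. Outside the interior of $J$ we have $F^k=F_0^k$. So without probes we either obtain the answer or learn that it lies in $J$.

Suppose the level-$\ell$ cell containing the answer is known. Probe the client's variable there, if it has one. All trapezoids of levels greater than $\ell$ vanish at the endpoints of level-$(\ell+1)$ cells. The probes made so far therefore determine $F^k$ at all such endpoints in the current cell. Since $F^k$ is strictly increasing, they identify the next cell. After level $R$, the function $F^k$ is known on the final cell, and so is the answer. □

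#### B.6.4 Proof of Lemma 4

Condition on the levels below $\ell$, which fixes $T=T_\ell$. Put $u=Rm\kappa_\ell$. Consider a transcript $\sigma$ of the first $\ell$ rounds in which $T$ sends at most $u$ items.

Call a variable *free* if it has level at least $\ell$ and has not been probed. For $k\in T$, let $\Omega_k$ be the product of the ranges of its free variables. We may regard $\mathcal A_k$ as a subset of $\Omega_k$. Define
$$D(\sigma)=\sum_{k\in T}\log\frac{|\Omega_k|}{|\mathcal A_k|}.$$
By (5), this is the KL divergence from the conditional law of the team's free variables to the uniform law.

At most $u$ of the team's level-$\ell$ variables have been probed. Applying Pinsker's inequality and superadditivity to the others gives
$$\sum_{k\in T}\sum_I\mathrm{TV}\big(\mathrm{Law}(Z_{k,I}\mid\mathcal G_\ell),\,\mathcal U_{h_\ell}\big)^2\le u+D(\sigma)/2,$$
where $I$ ranges over the team's level-$\ell$ cells. If $T$ is overexposed, the left side exceeds $\eta M\cdot\eta^2\kappa_\ell/2\ge3u$. In that case $D(\sigma)>4u$.

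Now also fix the variables of all clients outside $T$. Let $q(\sigma)$ be the product of the reciprocal range sizes of the team's probed variables of level at least $\ell$. Every transcript of positive probability satisfies
$$\mathbb P(\sigma)=q(\sigma)e^{-D(\sigma)}.$$

Consider a simulated run in which the team's bits are fair coins and each newly probed variable of level at least $\ell$ is drawn uniformly. This run produces $\sigma$ with probability at least $2^{-u}q(\sigma)$. Hence $\sum_\sigma q(\sigma)\le2^u$ over the transcripts under consideration.

The total probability of those with $D(\sigma)>4u$ is therefore at most $2^ue^{-4u}\le e^{-3u}\le e^{-3R\lambda}$. □

#### B.6.5 Proof of Lemma 5

We extract fair coins from the summands, following the Bernoulli-part method of McDonald [1979].

Let $k'=\lceil k/2\rceil$, and relabel so that $X_1,\dots,X_{k'}$ are within distance $\eta$ of $\mathcal U_h$. For $2\le i\le k'$, let $\mu_i$ be the law of $X_i$. Pair each lattice point $x\in[-h,0)$ with $x+h$, and take mass $\min\{\mu_i(x),\mu_i(x+h)\}$ from both. This represents $X_i$ as $Y_i+h\xi_i\epsilon_i$, where $\xi_i\in\{0,1\}$ and $\epsilon_i$ is a fair bit independent of $(Y_i,\xi_i)$. Moreover,
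$$\mathbb P(\xi_i=0)=\sum_{x\in[-h,0)}|\mu_i(x)-\mu_i(x+h)|\le2\eta .$$

Let $\nu=\sum_i\xi_i$. By Markov's inequality, with probability at least $1-4\eta$ we have $\nu\ge(k'-1)/2$, and hence $\nu+1\ge k/4$. Condition on everything except $X_1$ and the fair bits, and assume this event holds. The sum is now $y+X_1+hH$, where $y$ is fixed and $H\sim\mathrm{Bin}(\nu,1/2)$ is independent of $X_1$.

Put $\beta_j=\mathcal U_h(B-y-hj)$. The average of $A$ consecutive $h$-shifts of $\mathcal U_h$ is an equal mixture of two uniform laws on lattice intervals of length $Ah$. By sparsity, any $A$ consecutive values $\beta_j$ sum to at most $10\eta A$. The conditional probability of avoiding $B$ is at least
$$\sum_j\mathbb P(H=j)\,(1-\eta-\beta_j)_+ .\tag{9}$$

*Case $A\le\sqrt k$.* Cut the integers into runs of length $A$, moving outward from a mode of $H$. Except for the two central runs, $A$ times the largest probability in a run is at most the mass of its inner neighbor. By (3),
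$$\sum_j\mathbb P(H=j)\beta_j\le10\eta\Big(1+\frac{2A}{\sqrt{\nu+1}}\Big)\le50\eta .$$
The unconditional probability of avoiding $B$ is at least $(1-4\eta)(1-51\eta)\ge1-55\eta\ge p$.

*Case $A>\sqrt k$.* Now $A\le\sqrt{\lambda k}/8\le k/8$. This forces $k\ge\lambda>64$, and so $k/5\le\nu\le k$. The $A$ integers nearest to $\nu/2$ lie within $A/2<\nu/2$ of it. By (3), each has probability at least
$$(2k)^{-1/2}e^{-A^2/\nu}\ge(2k)^{-1/2}e^{-5\lambda/64}.$$
Restrict (9) to these integers. The unconditional probability of avoiding $B$ is then at least
$$(1-4\eta)(1-11\eta)\frac{A}{\sqrt{2k}}\,e^{-5\lambda/64}\ge\frac12e^{-5\lambda/64}\ge e^{-\lambda/10}=p .\qquad\square$$
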